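# Computing markings for fuzzy minimax nets beyond the Gödel structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the Gödel structure, the greatest correct marking of a finite fuzzy minimax net can be computed in near-linear time. We ask which other left-continuous t-norms allow this, and answer in terms of one invariant of the t-norm, its *depth*. With unit-cost operations on truth values, a single algorithm computes the marking of a net with $n$ nodes and $m$ positive edges in time $O(d^3(m+n)\log n)$ over every t-norm of finite depth $d$. Every positive integer occurs as a depth. If the depth is infinite, fixed-point iteration from the top needs $\Omega(n^2)$ steps on some sparse nets, whatever the order of updates. In that case, any $O((m+n)^{2-\varepsilon})$-time algorithm would also give an exponential speed-up for satisfiability of general circuits or a subquadratic algorithm for mean-payoff games, on the same machine with advice depending only on the input size. We prove corresponding results for fuzzy directed simulations. For the nilpotent minimum no advice is needed: the optimal exponents are 2 for nets and 3 for directed simulations, unless circuit satisfiability admits such a speed-up.

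## 1. Introduction

Nguyen, Micić and Stanimirović [3] introduced fuzzy minimax nets in order to compute fuzzy simulations and bisimulations between fuzzy graphs. These relations, like fuzzy directed simulations [2], can be read off the greatest correct marking of a suitable net. For the Gödel t-norm, Nguyen [1] computes this marking in time $O(m+n+l\log l)$, where $n$, $m$ and $l$ count the nodes, positive edges and distinct values of the net. He derives an $O((m+n)n)$ bound for directed simulations between graphs with $n$ vertices and $m$ positive edges.

Nets make sense over every left-continuous t-norm. *For which of these t-norms can the greatest correct marking be computed in near-linear time?* There are two reasons to ask.

- The algorithm of [1] settles values in increasing order. This uses the idempotence of the minimum, which no other t-norm has. It is not evident whether idempotence is the real source of efficiency.
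- The usual sufficient condition for fixed-point iteration to terminate is that the input values generate a finite algebra [4]. The nilpotent minimum satisfies it in a strong form, since $l$ values generate at most $2l+2$. One might expect it to be as easy as the minimum.

Neither property turns out to be the right one. Call a sequence $t_0>t_1>\dots>t_d$ *slowing* if

$$(t_0\Rightarrow t_1)\le(t_1\Rightarrow t_2)\le\dots\le(t_{d-1}\Rightarrow t_d).$$

The *depth* of the t-norm is the supremum of the lengths $d$ of such sequences. Counting operations on truth values at unit cost, we prove the following.

1. **Finite depth.** One algorithm, which need not know the depth $d$, computes the greatest correct marking in time $O(d^3(m+n)\log n)$ (Theorem 3.7). The minimum is the only continuous t-norm of finite depth. There are discontinuous t-norms of every depth $d\ge2$, including a sequence converging uniformly to the Łukasiewicz t-norm.
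2. **Infinite depth, iteration.** On some sparse nets, iteration from the top marking takes $\Omega(n^2)$ steps, even if each step updates all nodes (Theorem 4.3). This is unconditional. Thus $O(n)$ steps always suffice if and only if the depth is finite.
3. **Infinite depth, arbitrary algorithms.** Time $O((m+n)^{2-\varepsilon})$ would give an exponential speed-up for satisfiability of general circuits or a subquadratic algorithm for mean-payoff games (Corollary 4.6). For a general t-norm, the resulting algorithm uses its operations and a list of truth values depending only on the input size. For the nilpotent minimum, it is an ordinary satisfiability algorithm.
4. **Directed simulations.** For a fixed signature, finite depth gives time $O(d^3(m+n)n\log n)$. Both reductions carry over, the one from circuits with exponent 3 in place of 2 (Section 5).

Section 2 fixes notation. Section 3 treats finite depth, Section 4 infinite depth, and Section 5 directed simulations. Related work and conclusions follow in Sections 6 and 7.

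## 2. Preliminaries

### 2.1. Fuzzy sets and operators

A fuzzy subset of $X$ is a map $X\to[0,1]$. Fuzzy sets are compared and combined pointwise, and $\wedge,\vee$ denote minimum and maximum.

Throughout, $\otimes$ is a left-continuous t-norm: a commutative, associative, monotone and left-continuous operation on $[0,1]$ with unit 1. Its residuum is determined by

$$a\otimes c\le b\iff c\le(a\Rightarrow b).\tag{1}$$

The residuum is antitone in $a$ and monotone in $b$, and it equals 1 exactly when $a\le b$. From (1) we get $a\otimes(a\Rightarrow b)\le b$ and

$$(a\Rightarrow b)\le(c\otimes a\Rightarrow c\otimes b),\qquad c\otimes(a\Rightarrow b)\le(a\Rightarrow c\otimes b).\tag{2}$$

Powers of truth values refer to $\otimes$, with $a^0=1$. If $a^K<a^{K-1}$, then $1>a>\dots>a^K$. A value $u$ is *idempotent* if $u^2=u$, in which case $u\otimes a=u$ for all $a\ge u$.

The t-norm is *$k$-potent* if $a^{k+1}=a^k$ for all $a$, and *potent* if it is $k$-potent for some $k$. We then write $a^*=a^k$. This value is idempotent, and every idempotent $u$ satisfies

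$$u\le a\iff u\le a^*.\tag{3}$$

Our machine is the *$\otimes$-RAM*. It is a RAM with additional registers for truth values, which can be set to 0 or 1, copied, compared, and combined by $\otimes$ and $\Rightarrow$ in unit time.

### 2.2. Fuzzy minimax nets

A *(minimax) net* $\langle V_{min},V_{max},E,L\rangle$ has disjoint, finite, non-empty sets of min-nodes and max-nodes, a fuzzy subset $E$ of $(V_{min}\times V_{max})\cup(V_{max}\times V_{min})$, and limits $L:V_{min}\to[0,1]$. If $E(z,x)>0$, the edge is *positive* and $x$ is a *successor* of $z$. A *marking* is a fuzzy set of nodes. For a marking $M$, a min-node $x$ and a max-node $y$, let

$$F(M)(x)=L(x)\wedge\bigwedge_{z\in V_{max}}\big(E(z,x)\Rightarrow M(z)\big),\qquad F(M)(y)=\bigvee_{z\in V_{min}}E(z,y)\otimes M(z).$$

The marking is *correct* if $M\le F(M)$, and *stable* if $M=F(M)$. Since $F$ is monotone, the Knaster–Tarski theorem gives a greatest correct marking $\nu$, which is stable. By (2), every $c\in[0,1]$ satisfies

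$$c\otimes F(M)\le F(c\otimes M).\tag{4}$$

To *relax* a node $z$ is to replace $M(z)$ by $F(M)(z)$. Suppose $M$ arises from the constant marking $\mathbf 1$ by $j$ relaxations. Induction on $j$ and monotonicity give

$$\nu\le F(M)\le M\qquad\text{and}\qquad\nu\le F^j(\mathbf 1)\le M.\tag{5}$$

We describe nets by equations. A *term* is built from variables and constants using $\wedge$, $\vee$ and the unary operations $a\otimes\cdot$ and $a\Rightarrow\cdot$, where $a$ is a constant. A *system* has one equation $x=\tau_x$ for each of its variables. Its size is its number of symbols.

**Lemma 2.1.** *A system of size $S$ can be converted in time $O(S)$ into a net whose min-nodes include the variables and whose max-nodes each have at most one successor. Restriction to the variables is an order isomorphism from stable markings to solutions. Moreover, $F(M)\le M$ implies $F(M)(x)\ge\tau_x(M)$ for every variable $x$.*

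*Proof.* Create a min-node for each variable and for each occurrence of any other subterm. The node of a constant $c$ has limit $c$, and all other limits are 1.

For $a\otimes\sigma$, add a max-node $z$ with $E(\sigma,z)=a$ and $E(z,a\otimes\sigma)=1$. For $a\Rightarrow\sigma$, exchange these two weights. The remaining edges have weight 1: use one max-node fed by both arguments for a join, one max-node per argument for a meet, and one max-node leading from $\tau_x$ to $x$ for each equation.

By induction on terms, the node of $\sigma$ has mark $\sigma(M)$ if $M$ is stable, and at least $\sigma(M)$ if $F(M)\le M$. Conversely, evaluating subterms extends each solution to a stable marking, uniquely and monotonically. ∎

## 3. Computing the greatest correct marking for finite depth

The idea is to relax the node whose mark would change most, measuring a change from $a$ to $b$ by how small $a\Rightarrow b$ is. We show that, up to the operation $^*$, the changes can then only become smaller. Finite depth bounds how often a single node can undergo such changes.

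**Definition 3.1.** A *descent* of length $d$ is a sequence $t_0>\dots>t_d$ in $[0,1]$. Its *residua* are $e_i=(t_{i-1}\Rightarrow t_i)$ for $1\le i\le d$. It is *slowing* if $e_1\le\dots\le e_d$. For a potent t-norm, it is *weakly slowing* if $e_1^*\le\dots\le e_d^*$. The *depth* of $\otimes$ is the supremum of the lengths of slowing descents.

**Example 3.2.** (a) For the minimum, $e_i=t_i$. The depth is therefore 1.

(b) The *nilpotent minimum* [5] has $a\otimes b=a\wedge b$ if $a+b>1$, and $a\otimes b=0$ otherwise. It is 2-potent, and $(a\Rightarrow b)=(1-a)\vee b$ for $a>b$. Every descent in $[0,\frac12]$ is slowing, so the depth is infinite.

(c) Fix $q\ge1$. Write each value in $(0,1]$ uniquely as $\langle i,x\rangle=1-(i+1-x)/q$, with *block* $i\in\{0,\dots,q-1\}$ and $x\in(0,1]$. Let 0 be absorbing, and put

$$\langle i,x\rangle\otimes_q\langle j,y\rangle=\begin{cases}\langle i+j,\,x\wedge y\rangle&\text{if }i+j<q,\\0&\text{otherwise.}\end{cases}$$

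This is a t-norm. It is left-continuous because the blocks are left-open intervals. It differs from the Łukasiewicz t-norm $\max(0,a+b-1)$ by less than $1/q$ everywhere.

Its depth is $q$. Indeed, a step from $\langle i,x\rangle$ down to $\langle j,y\rangle$ has residuum $\langle j-i,y\rangle$ if $x>y$, and $\langle j-i,1\rangle$ otherwise. A step from $\langle i,x\rangle$ to 0 has residuum $i/q$. Hence a residuum lies in block 0 exactly when the step stays within a block, and two consecutive such steps have decreasing residua. So every step of a slowing descent, except possibly the last, enters a new block, and the length is at most $q$. The descent $1>1-\frac1q>\dots>0$ attains this bound.

**Lemma 3.3.** *A t-norm of finite depth $d$ is $d$-potent. The minimum is the only continuous potent t-norm.*

*Proof.* If $a^{d+1}<a^d$, then $1>a>\dots>a^{d+1}$ is slowing by (2), a contradiction.

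If $\otimes$ is continuous and $k$-potent, then $a\mapsto a^k$ maps $[0,1]$ onto itself and has only idempotent values. So every value is idempotent, and $\otimes=\wedge$. ∎

The next lemma underlies both the algorithm and the lower bounds.

**Lemma 3.4.** *Let $\otimes$ be $k$-potent and $r\ge1$. Every weakly slowing descent of length at least $kr^2$ has a subsequence $t'_0>\dots>t'_r$ of one of two types:*

- *(A) the idempotents $(t'_{i-1}\Rightarrow t'_i)^*$ increase strictly with $i$;*
- *(B) the value $t'_i\Rightarrow t'_j$ is the same for all $i<j$.*

*In both cases the subsequence is slowing.*

*Proof.* Denote the descent by $t_0>t_1>\cdots$, its residua by $e_i$, and put $u_i=e_i^*$. For $h>i$ we have $u_{i+1}\le e_h$, so $u_{i+1}\otimes t_{h-1}\le t_h$. By idempotence, $u_{i+1}\otimes t_i\le t_j$ for all $j>i$. Thus $u_{i+1}\le(t_i\Rightarrow t_j)\le e_{i+1}$, which gives

$$(t_i\Rightarrow t_j)^*=u_{i+1}\qquad(i<j).\tag{6}$$

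Suppose the $u_i$ take at least $r$ values, say $u_{i_1}<\dots<u_{i_r}$. By (6), the subsequence $t_{i_1-1},t_{i_2-1},\dots,t_{i_r-1},t_{i_r}$ has type (A).

Otherwise there is a segment $t_p>\dots>t_q$ with $q-p\ge kr$ whose steps all have the same idempotent $u$. Let $e$ be the largest residuum of these steps. Then $e^k=u$, so $e^k\otimes t_p\le t_q$. The segment is therefore covered by the $k$ intervals

$$[\,e^{h+1}\otimes t_p,\ e^h\otimes t_p\,],\qquad 0\le h<k.$$

One of them contains at least $r+1$ points of the segment. Any two of these points $t_i>t_j$ satisfy $e\otimes t_i\le t_j$. Hence $e\le(t_i\Rightarrow t_j)\le e_{i+1}\le e$, and we have type (B).

Type (B) is clearly slowing. So is type (A), because $a^*<b^*$ implies $a<b$. ∎

The *key* of a node $x$ is $M(x)\Rightarrow F(M)(x)$. To maintain $F(M)(x)$, we keep a balanced tournament tree with one leaf per positive edge into $x$. One further leaf holds $L(x)$ for a min-node and 0 for a max-node.

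**Algorithm 1: Computing the greatest correct marking**

```
Input:  a net over a left-continuous t-norm of finite depth.
Output: its greatest correct marking.

1  set M(x) := 1 for every node x
2  build the tournament trees and a heap of all nodes, ordered by key
3  while the smallest key is less than 1 do
4      let z be a node with the smallest key
5      M(z) := F(M)(z)
6      update the leaf for z in the tree of each successor of z
7      update the keys of z and its successors
8  return M
```

**Example 3.5.** Over $\otimes_2$, take min-nodes $x_1,x_2$ with limits $0.4$ and $0.6$, and a max-node $y$ with $E(x_2,y)=0.5$ and $E(y,x_1)=1$. Since $0.5\otimes_2 0.6=0.1$, the run is as follows.

| Iteration | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Node | $x_1$ | $y$ | $x_2$ | $y$ | $x_1$ |
| New mark | 0.4 | 0.5 | 0.6 | 0.1 | 0.1 |
| Key | 0.4 | 0.5 | 0.6 | 0.6 | 0.6 |

Nodes are revisited, and marks are not produced in increasing order. It is the keys that behave monotonically.

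**Lemma 3.6.** *Let $\otimes$ be potent, and let $\kappa(M)$ be the smallest key under $M$. Then $\kappa(M)^*$ never decreases during Algorithm 1.*

*Proof.* Let $u=\kappa(M)^*$, so that $u\otimes M\le F(M)$ by (1). The next marking $M'$ satisfies $F(M)\le M'\le M$ by (5). Using monotonicity and (4), we obtain

$$F(M')\ \ge\ F(u\otimes M)\ \ge\ u\otimes F(M)\ \ge\ u\otimes u\otimes M\ \ge\ u\otimes M'.$$

Thus $u\le\kappa(M')$, and (3) gives $u\le\kappa(M')^*$. ∎

**Theorem 3.7.** *Let $\otimes$ have finite depth $d$. On a net with $n$ nodes and $m$ positive edges, Algorithm 1 relaxes each node fewer than $d(d+1)^2$ times and returns the greatest correct marking. It runs in time $O(d^3(m+n)\log n)$ on the $\otimes$-RAM.*

*Proof.* By Lemma 3.3, $\otimes$ is $d$-potent. The successive marks of a node form a descent. Its residua are the smallest keys at the moments when the node is relaxed, so it is weakly slowing by Lemma 3.6. If its length reached $d(d+1)^2$, Lemma 3.4 would give a slowing descent of length $d+1$. This proves the bound on relaxations, and with it termination.

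At termination all keys equal 1, so $M$ is correct. By (5), $M\ge\nu$, and hence $M=\nu$.

Initialization takes time $O(m+n)$. Relaxing a node with $s$ successors takes time $O((1+s)\log n)$. Summing over all relaxations gives the stated bound. ∎

By (5), it also follows that $F^j(\mathbf 1)=\nu$ for $j\ge d(d+1)^2n$.

## 4. Lower bounds for infinite depth

We first show that a potent t-norm of infinite depth lets a net recognize which of many prescribed values a node holds.

**Definition 4.1.** A *staircase* of length $K$ is a descent $s_0>\dots>s_K$ together with constants $a_i,b_i$, for $0\le i<K$, such that the maps $f_i(x)=b_i\otimes(a_i\Rightarrow x)$ satisfy

$$f_i(s_i)\le s_{i+1}\qquad\text{and}\qquad f_i(s_j)\ge s_j\quad\text{for }j<i.$$

**Lemma 4.2.** *A potent t-norm of infinite depth has staircases of every length.*

*Proof.* Slowing descents are weakly slowing. So Lemma 3.4 provides a descent $t_0>\dots>t_{K+2}$ of type (A) or (B).

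For type (A), let $u_i=(t_{i-1}\Rightarrow t_i)^*$, and set
$$s_i=u_{i+2}\otimes t_i,\qquad a_i=1,\qquad b_i=u_{i+1}.$$
If $s_i\le t_{i+1}$, then (1) and (3) would give $u_{i+2}\le u_{i+1}$. Hence $s_i>t_{i+1}\ge s_{i+1}$. For $j<i$ we have $u_{j+2}\le u_{i+1}$, so $f_i(s_j)=s_j$. Finally,
$$f_i(s_i)\le u_{i+1}\otimes t_i=u_{i+1}\otimes(u_{i+1}\otimes t_i)\le u_{i+3}\otimes t_{i+1}=s_{i+1}.$$

For type (B), let $e$ be the common residuum, and set
$$s_i=t_{i+1},\qquad a_i=t_i,\qquad b_i=t_0.$$
For $j<i$ we have $s_j\ge a_i$, so $f_i(s_j)=t_0\ge s_j$. Since $e=(t_0\Rightarrow t_{K+2})$, we also have $f_i(s_i)=t_0\otimes e\le t_{K+2}\le s_{i+1}$. ∎

Given a staircase, let $I=\{0,\dots,K-1\}$. For $J\subseteq I$, define a term of size $O(K)$ by

$$g_J(x)=x\wedge\bigwedge_{i\in I\setminus J}\big(s_{i+1}\vee f_i(x)\big).$$

At $x=s_j$, the conjunct with index $i$ equals $s_{j+1}$ if $i=j$. It is at least $s_j$ otherwise, through $s_{i+1}$ when $i<j$ and through $f_i(s_j)$ when $i>j$. Therefore, for $0\le j\le K$,

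$$g_J(s_j)=\begin{cases}s_{j+1}&\text{if }j\in I\setminus J,\\s_j&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem 4.3.** *Let $\otimes$ have infinite depth. For every $K\ge2$ there is a net with $O(K)$ nodes and positive edges such that $F^{K(K-1)}(\mathbf 1)\ne\nu$. In particular, every sequence of relaxations leading from $\mathbf 1$ to $\nu$ has more than $K(K-1)$ steps.*

*Proof.* There are a descent $s_0>\dots>s_K$ and a term $g\le s_0$ of size $O(K)$ with $g(s_j)=s_{j+1}$ for $j<K$. If $\otimes$ is potent, take a staircase and $g=s_0\wedge g_\emptyset$. If it is not, choose $e$ with $e^K<e^{K-1}$, and take $s_j=e^j$ and $g(x)=e\otimes x$.

Consider the net of the system
$$x_1=g(x_K),\qquad x_2=x_1,\quad\dots,\quad x_K=x_{K-1}.$$
Every solution has $x_K=g(x_K)\le s_0$. Applying $g$ repeatedly gives $\nu(x_K)\le s_K$.

Let $M_i=F^i(\mathbf 1)$. By the last assertion of Lemma 2.1,
$$M_{(j+1)K}(x_K)\ge M_{jK+1}(x_1)\ge g\big(M_{jK}(x_K)\big).$$
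Induction yields $M_{(K-1)K}(x_K)\ge s_{K-1}>\nu(x_K)$. The claim about relaxations follows from (5). ∎

We now turn to arbitrary algorithms. At the cost of doubling its size, a Boolean circuit may be assumed to consist of binary AND and OR gates over *leaves*, each of which is a literal or a Boolean constant.

**Theorem 4.4.** *Given a circuit of size $S$ with $v\ge1$ inputs and a staircase of length $K=2^v$, one can construct in time $O(S+v2^v)$ a net with a node $x$ such that $\nu(x)>s_K$ if and only if the circuit is satisfiable.*

*Proof.* Identify the assignments with the elements of $I$. For each of the $2v+2$ possible leaves $\ell$, let $J(\ell)$ be the set of assignments making it true. Form the following system:

- $y_\ell=g_{J(\ell)}(x)$ for each leaf $\ell$;
- $y_\gamma=y_{\gamma_1}\wedge y_{\gamma_2}$ for an AND gate $\gamma$ with arguments $\gamma_1,\gamma_2$, and likewise with $\vee$ for an OR gate;
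- $x=s_0\wedge y_{\rm out}$, where out is the output of the circuit.

Eliminating the other variables leaves $x=\Phi(x)$, with $\Phi$ monotone and $\Phi\le s_0$. By (7), for $x=s_j$ with $j<K$ the system evaluates the circuit on assignment $j$, representing true by $s_j$ and false by $s_{j+1}$. Also $\Phi(s_K)=s_K$.

Let $j_0$ be the first satisfying assignment, or $K$ if there is none. Then $s_{j_0}$ is a fixed point of $\Phi$. Every fixed point is at most $s_0$, and applying $\Phi$ a total of $j_0$ times shows that it is at most $s_{j_0}$. By Lemma 2.1, $\nu(x)=s_{j_0}$. ∎

An instance of the *mean-payoff problem* is a directed graph without sinks, with a start vertex $p_0$ and integer arc weights written in binary. Its vertex set $U$ is divided between two players, Max and Min. *Max wins* if she can retain one outgoing arc at each of her vertices, all arcs of Min being retained, so that every cycle reachable from $p_0$ has non-negative weight. By positional determinacy [12], this says that the mean-payoff value of $p_0$ is non-negative. Let $W\ge1$ bound the absolute values of the weights, and put $R=|U|W$.

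**Theorem 4.5.** *Given a mean-payoff instance of bit length $B$ and a value $e$ with $e^K<e^{K-1}$ for some $K>2R$, a $\otimes$-RAM can construct in time $O(B)$ a net with a node $x_{p_0}$ such that $\nu(x_{p_0})\ge e^R$ if and only if Max wins.*

*Proof.* Let $\theta_w(x)=e^{-w}\otimes x$ for $w\le0$, and $\theta_w(x)=(e^w\Rightarrow x)$ for $w>0$. The powers are computed by repeated squaring. For a vertex $p$ of Max, equate $x_p$ with the join of the terms $\theta_w(x_q)$ over all arcs $(p,q)$, where $w$ is the weight of the arc. For a vertex of Min, use the meet. Apply Lemma 2.1.

Suppose Max wins, and keep only the retained arcs. For $p$ reachable from $p_0$, let $-c(p)$ be the least weight of a path from $p$, allowing the empty path. Then $0\le c(p)\le R$, and $c(p)\ge c(q)-w$ on every retained arc $(p,q)$. This gives $e^{c(p)}\le\theta_w(e^{c(q)})$, using (1) when $w>0$. Assign $e^{c(p)}$ to $x_p$ for reachable $p$, and 0 to the other variables. Each variable is then at most its right-hand side. By the Knaster–Tarski theorem, $\nu(x_{p_0})\ge e^{c(p_0)}\ge e^R$.

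For the converse, define
$$\sigma(x)=\min\{j\ge0: e^j\otimes x\le e^K\}.$$
This function is monotone, and $\sigma(e^R)=K-R>R$. Moreover,
$$\sigma(\theta_w(x))\le\max(0,\sigma(x)+w).$$
For $w\le0$ this follows from the definition. For $w>0$ it follows from $e^w\otimes(e^w\Rightarrow x)\le x$.

Suppose $\nu(x_{p_0})\ge e^R$, and put $\rho(p)=\sigma(\nu(x_p))$. At each of her vertices, let Max retain an arc attaining the join. Every retained arc $(p,q)$ satisfies $\nu(x_p)\le\theta_w(\nu(x_q))$. Hence
$$\rho(p)>0\quad\text{implies}\quad\rho(p)\le\rho(q)+w.$$
Since $\rho(p_0)>|U|W$, induction along simple paths shows that $\rho$ is positive at all reachable vertices. Summing the inequality around a reachable cycle shows that its weight is non-negative. ∎

Consider the following two statements.

- **(CS)** For some $\delta>0$, satisfiability of arbitrary circuits with $v$ inputs and size $S\ge v$ can be decided in time $2^{(1-\delta)v}S^{O(1)}$.
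- **(MP)** For some $\delta>0$, the mean-payoff problem can be decided in time $O(B^{2-\delta})$.

To our knowledge both are open; see Section 6. We say that such a statement holds *relative to $\otimes$* if it holds on the $\otimes$-RAM supplied with a list of truth values depending only on $v$, respectively $B$. We use this notion because an arbitrary t-norm need not be computable.

**Corollary 4.6.** *Let $\otimes$ have infinite depth. Suppose a $\otimes$-RAM computes greatest correct markings in time $O((m+n)^{2-\varepsilon})$, where $0<\varepsilon<1$. If $\otimes$ is potent, then (CS) holds relative to $\otimes$. Otherwise (MP) holds relative to $\otimes$. For the nilpotent minimum, (CS) holds on an ordinary RAM.*

*Proof.* Suppose $\otimes$ is potent, and take a circuit of size $S$, padded to have $2v$ inputs. The disjunction of the $2^v$ circuits obtained by fixing its last $v$ inputs has $v$ inputs and size $O(2^vS)$. Lemma 4.2 and Theorem 4.4 decide its satisfiability in time $2^{(2-\varepsilon)v}S^{O(1)}$.

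If $\otimes$ is not potent, a value $e$ as in Theorem 4.5 exists for every $K$. Choose $K$ large enough for all instances of length $B$.

For the nilpotent minimum, $s_i=(K-i)/(2K)$, $a_i=1$ and $b_i=1-s_i$ form a staircase. The multiples of $1/(2K)$ in $[0,1]$ are closed under both operations, so all truth values can be stored as integers of $O(v)$ bits. ∎

For the nilpotent minimum, the exponent 2 is attained. The $l$ input values $a$, their complements $1-a$, and $0,1$ form a set closed under both operations. Algorithm 1 therefore relaxes each node at most $2l+1$ times and returns $\nu$ in time $O(l(m+n)\log n)$, where $l\le m+n$.

A mirror image of Theorem 4.4 shows that the efficiency in [1] depends on asking for the *greatest* stable marking.

**Proposition 4.7.** *If uniqueness of the stable marking of a net over the Gödel structure can be decided in time $O((m+n)^{2-\varepsilon})$ for some $\varepsilon>0$, then (CS) holds on an ordinary RAM.*

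*Proof.* Let $r_i=i/K$, and replace $g_J$ by
$$g'_J(x)=x\vee\bigvee_{i\in I\setminus J}\big(r_{i+1}\wedge(r_i\Rightarrow x)\big).$$
For $x\in[r_j,r_{j+1})$, this equals $x$ if $j\in J$, and $r_{j+1}$ otherwise. Also $g'_J(1)=1$.

In the system of Theorem 4.4, exchange $\wedge$ and $\vee$ at the gates and use the equation $x=y_{\rm out}$. The solutions correspond to $x=1$ and to all $x\in[r_j,r_{j+1})$ with $j$ a satisfying assignment. So the stable marking is unique exactly when the circuit is unsatisfiable. Conclude as in Corollary 4.6. ∎

## 5. An application

A *fuzzy graph* $G$ over a finite signature has a finite vertex set $V$, a fuzzy relation $E_r$ on $V$ for each edge label $r$, and a degree $L(x)(p)$ for each vertex $x$ and vertex label $p$. Let $G'$ be another such graph, disjoint from $G$. In this section, $n$ and $m$ count the vertices and positive edges of the two graphs together.

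By (1), the definition in [1] can be put as follows. A fuzzy relation $Z$ between $V$ and $V'$ is a *fuzzy directed simulation* if each value $Z(x,x')$ is at most all the values

$$L(x)(p)\Rightarrow L'(x')(p),\tag{8}$$
$$E_r(x,y)\Rightarrow\bigvee_{y'\in V'}E'_r(x',y')\otimes Z(y,y'),\tag{9}$$
$$E'_r(x',y')\Rightarrow\bigvee_{y\in V}E_r(x,y)\otimes Z(y,y').\tag{10}$$

For the greatest fuzzy directed simulation, $Z(x,x')$ equals the minimum of these values.

**Theorem 5.1.** *If $\otimes$ has finite depth $d$ and the signature is fixed, a $\otimes$-RAM computes the greatest fuzzy directed simulation in time $O(d^3(m+n)n\log n)$.*

*Proof.* By [2, Theorem 4.4], over any complete linear residuated lattice this relation is the restriction to $V\times V'$ of the greatest correct marking of an associated net. That net has $O(n^2)$ nodes and $O(mn)$ positive edges, and is built in time $O((m+n)n)$ [1, Section 4]. Apply Theorem 3.7. ∎

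For lower bounds we need a translation in the opposite direction. A *product system* consists of:

- a finite alphabet $\Gamma$ with a weight $a_r\in[0,1]$ for each letter $r$;
- a finite set $P$ with a partial map $\delta:P\times\Gamma\to P$;
- a finite set $Q$ with limits $\lambda(q)$, sets $\Gamma(q)\subseteq\Gamma$, and arc weights $A_r(q,q')$ for $r\in\Gamma(q)$.

Its equations, for $p\in P$ and $q\in Q$, are

$$X(p,q)=\lambda(q)\wedge\bigwedge_{\substack{r\in\Gamma(q)\\ \delta(p,r)\text{ defined}}}\Big(a_r\Rightarrow\bigvee_{q'\in Q}A_r(q,q')\otimes X(\delta(p,r),q')\Big).\tag{11}$$

Its size counts letters, states, defined values of $\delta$, members of the sets $\Gamma(q)$, and arcs of positive weight.

**Lemma 5.2.** *From a product system of size $N$ one can construct, in time $O(N\log N)$, two fuzzy graphs with one vertex label and three edge labels such that the greatest solution of (11) is a restriction of their greatest fuzzy directed simulation.*

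*Proof.* Encode the letters by distinct binary words of a common positive length $O(\log N)$. The edge labels are $0,1,\#$. Edges have weight 1 unless stated otherwise.

For each $p\in P$, the graph $G$ contains the prefix tree of the codes of those $r$ for which $\delta(p,r)$ is defined. Its vertices are written $(p,\pi)$, and its root is identified with $p$. The leaf for $r$ has a $\#$-edge of weight $a_r$ to $\delta(p,r)$.

Likewise, $G'$ contains for each $q\in Q$ the prefix tree of the codes of $\Gamma(q)$. The leaf for $r$ has $\#$-edges of weight $A_r(q,q')$ to the roots $q'$. Add a vertex $\top$ to $G'$ with a loop for each label. Whenever a tree vertex of $G'$ lacks a 0-edge or a 1-edge, add that edge with target $\top$.

Finally, add $\bot$ to $G$ and $\bot'$ to $G'$. Each receives edges with all three labels from every vertex of its graph, including itself. The vertex label has degree $\lambda(q)$ at the root $q$, degree 0 at $\bot$ and $\bot'$, and degree 1 elsewhere.

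The crisp relation $Z_0=(\{\bot\}\times V')\cup(V\times\{\top\})$ is a directed simulation. Indeed, (8) equals 1 on it, moves from $\bot$ are answered by moving to $\bot'$, the vertex $\top$ answers with its loops, and all moves in $G'$ are answered by moving to $\bot$.

Consider any $Z\ge Z_0$ with $Z(y,\bot')=0$ for all $y\ne\bot$. By (8), the greatest directed simulation is such a relation. All terms (10) equal 1. So do the terms (9) in which $y=\bot$ or the answer $y'=\top$ is available. In the remaining terms (9), the answer $\bot'$ contributes 0. Thus, at a pair $((p,\pi),(q,\pi))$, the minimum of (8)–(10) is as follows.

- If $\pi$ is the code of $r$, it is the conjunct for $r$ in (11), with $Z$ in place of $X$.
- Otherwise it is the meet of $Z((p,\pi c),(q,\pi c))$ over the bits $c$ for which both vertices exist, together with $\lambda(q)$ if $\pi$ is empty.

It follows that the greatest directed simulation solves (11) on $P\times Q$.

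Conversely, let $X$ solve (11). Define $Z$ on the pairs $((p,\pi),(q,\pi))$ by these two rules, using $X$ at the leaves, and let it agree with $Z_0$ elsewhere. Then $Z$ extends $X$ and is a directed simulation. So the two greatest solutions agree on $P\times Q$. ∎

Every net from Lemma 2.1 gives a product system of linear size. Take $P=\{o\}$, $Q=V_{min}$ and $\lambda=L$. Each max-node $z$ with successor $x$ becomes a letter in $\Gamma(x)$, with
$$a_z=E(z,x),\qquad A_z(x,x')=E(x',z),\qquad\delta(o,z)=o.$$
Then (11) consists of the stability equations with the max-nodes eliminated.

**Theorem 5.3.** *Let $\otimes$ have infinite depth, and let $c\ge1$. Suppose a $\otimes$-RAM computes the degree of a given pair in the greatest fuzzy directed simulation in time $O((m+n)^c)$, for graphs with one vertex label and three edge labels.*

1. *If $\otimes$ is potent and $c<3$, then (CS) holds relative to $\otimes$. For the nilpotent minimum it holds on an ordinary RAM.*
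2. *If $\otimes$ is not potent, the mean-payoff problem can be decided in time $O((B\log B)^c)$ relative to $\otimes$.*

*Proof.* Part 2 follows from Theorem 4.5, the preceding translation and Lemma 5.2.

For part 1, take a circuit of size $S$ with three blocks of $v$ inputs, and a staircase of length $K=2^v$. Denote assignments to the three blocks by $j$, $\alpha$ and $\beta$. We represent $j$ by the truth value $s_j$, store $\alpha$ in $P$, and store $\beta$ in $Q$.

Start with the product system for the equations $y_\ell=g_{J(\ell)}(x)$, where $\ell$ ranges over the Boolean constants and the literals of the first block. For now, $x$ is a state with limit $s_0$ and no letters. Add every $\alpha$ to $P$, and add the following letters of weight 1:

- *left* and *right*, which fix every state of $P$;
- *store*$_\alpha$, which maps $o$ to $\alpha$;
- *reset*, which maps every $\alpha$ to $o$;
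- *fail*$_\ell$, for each literal $\ell$ of the second block, which maps to $o$ exactly those $\alpha$ that falsify $\ell$.

Add to $Q$ a state $x'$, states $q_\alpha$, and states $(\beta,\gamma)$ for all gates and leaves $\gamma$. Their limits are 1. Add the arcs below, each of weight 1, and put the letter of each arc into the set $\Gamma(\cdot)$ of its source.

- There are *left*-arcs from $x$ to all $q_\alpha$, a *store*$_\alpha$-arc from $q_\alpha$ to $x'$, and *left*-arcs from $x'$ to all $(\beta,{\rm out})$.
- For an AND gate, $(\beta,\gamma)$ has a *left*-arc to $(\beta,\gamma_1)$ and a *right*-arc to $(\beta,\gamma_2)$. For an OR gate, both arcs carry *left*.
- For a constant or first-block literal $\ell$, the state $(\beta,\ell)$ has a *reset*-arc to $y_\ell$.
- For a second-block literal $\ell$, it has a *reset*-arc to $y_{\rm true}$ and a *fail*$_\ell$-arc to $y_{\rm false}$.
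- For a third-block literal $\ell$, it has a *reset*-arc to $y_{\rm true}$ or $y_{\rm false}$, according to the value of $\ell$ under $\beta$.

The size is $O(2^vS)$. With $\xi=X(o,x)$, the equations give
$$X(o,y_\ell)=g_{J(\ell)}(\xi),\qquad \xi=s_0\wedge\bigvee_{\alpha,\beta}X(\alpha,(\beta,{\rm out})).$$
The unknowns on which $\xi$ depends form a closed subsystem, and every cycle of dependencies in it passes through $\xi$. Eliminating the others leaves a monotone equation $\xi=\Phi(\xi)$ with $\Phi\le s_0$ and $\Phi(s_K)=s_K$.

Let $\xi=s_j$ with $j<K$. By (7) and induction on the circuit, $X(\alpha,(\beta,\gamma))$ equals $s_j$ if $\gamma$ is true under $(j,\alpha,\beta)$, and $s_{j+1}$ otherwise. As in Theorem 4.4, the greatest solution has $\xi>s_K$ exactly when the circuit is satisfiable.

By Lemma 5.2, satisfiability for $3v$ inputs is decided in time $2^{cv}S^{O(1)}$. The nilpotent minimum is handled as in Corollary 4.6. ∎

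For the nilpotent minimum and a fixed signature, the values in the two graphs generate $O(m+n)$ values. Algorithm 1, applied to the net in Theorem 5.1, then takes time $O((m+n)^2n\log n)$. The exponent 3 is thus optimal unless (CS) holds.

## 6. Related work

The closest works are [1–3]. For the Gödel t-norm itself, the bounds in [1] are sharper than ours by up to a logarithmic factor. Our contribution is the extension to all t-norms of finite depth, together with the lower bounds for the remaining left-continuous t-norms.

Sufficient conditions for finite termination of related iterations appear in [4] and [20]. Abo Khamis et al. [19] relate the convergence of Datalog over semirings to algebraic stability properties. Their setting concerns least fixed points of polynomial maps, whereas nets involve greatest fixed points and residua.

Several ingredients of our proofs have precedents.

- Priority-driven fixed-point computation is familiar from Dijkstra's algorithm and Knuth's generalization [8]. Updating the largest residual first is the Gauss–Southwell rule, used in prioritized sweeping [10]. McMahan and Gordon [9] designed priorities of this kind that specialize to Dijkstra's algorithm.
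- Potent t-norms are studied under the name *$n$-contractive* [6]. Lexicographic constructions of left-continuous t-norms are known [7], and we do not claim that the t-norms $\otimes_q$ are new.
- Etessami et al. [11] encode satisfiability by a monotone map that steps through assignments and stops at a satisfying one. Staircases realize such a map by a small net.
- Over the Łukasiewicz and product structures, Theorem 4.5 is essentially the known correspondence of mean-payoff games with energy progress measures [13] and tropical inequalities [14]. Our proof extends it to every non-potent left-continuous t-norm.
- The use of $\top$ in Lemma 5.2 is a simple form of defender's forcing [18].

We reduce from general circuits because the exponential time hypothesis for bounded-width CNF formulas has recently been reported false; see the account in [16]. Those algorithms are not known to yield (CS), which on an ordinary machine would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [15]. Polynomial bounds for mean-payoff games have also been reported [17], but we know of no subquadratic one. None of our proofs relies on these reports.

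## 7. Conclusions

For a left-continuous t-norm, a linear number of relaxations suffices on all nets exactly when its depth is finite. In that case, relaxing the node with the smallest key gives near-linear time in the unit-cost model. For arbitrary algorithms the same boundary holds conditionally, through reductions from circuit satisfiability and mean-payoff games relative to the t-norm. The nilpotent minimum lies on the hard side, although its finitely generated subalgebras have linear size.

We have not implemented Algorithm 1. It remains open whether the factor $d^3$ can be lowered, and whether the logarithmic factor in Theorem 5.1 can be removed for every t-norm of finite depth.
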